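# STRAGGLERS MEET STOCHASTIC APPROXIMATION: MINIMAX RATES UNDER NOISE-DEPENDENT DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic approximation, with one or two time scales, tolerates delays that are bounded or unrelated to the noise. In many applications, however, the slowest samples are also the atypical ones. We study unbounded delays that may depend on the noise in an arbitrary way, and bound the error of the best possible algorithm in the worst case over all dimensions. The answer is governed by one explicit functional of the delay law. Consider a strongly monotone equation with condition number $\kappa\ge24$, queried $n$ times per step for $T$ steps. The usual factor $1/n$ in the statistical error becomes $1/n$ plus a truncated moment of the delays longer than $T/\kappa$. This moment has order $1$ for noise of finite variance and order $1/2$ for bounded noise. We obtain the time complexity for every delay law with finite median, up to constant factors in time and accuracy and an additive burn-in. With two time scales, the cutoff for the fast equation drops to $T/(\kappa_f\kappa_g)$. For doubling tails, our bounds then match up to a factor $\log^2\kappa_f$ and an exponentially small transient. We also settle monotone and smooth convex problems on a ball, up to constants and a term governed by the median delay.

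## 1 INTRODUCTION

Stochastic approximation (SA) finds a zero of an operator $h$ from noisy evaluations $h(x)+\xi$. Its two-time-scale version (TTSA), studied by Borkar (1997), treats a coupled system

$$f(x,y)=0,\qquad g(x,y)=0, \tag{1}$$

in which the fast variable $y$ must follow the slow variable $x$. Bilevel optimization, compositional optimization and several reinforcement learning methods have this form.

On parallel hardware the evaluations come back late. The paper *Error-Feedback Meets Stochastic Approximation with Two Time Scales*, cited below as EF-TTSA, treats delays, compression and local updates as instances of error feedback. For delays of at most $\tau$ steps it gives the rate $\mathcal O(1/T+\tau^2/T^2)$. This supports a familiar principle: delays change only a higher-order term.

Existing support for this principle mostly comes from two situations. If delays are bounded, one can afford to wait for every answer. If they are unrelated to the noise, one can afford to discard the late answers. Neither holds for a long rollout with an unusual return, or for a slow client with unusual data. Waiting is then expensive and discarding creates bias. This leads to the question:

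> *What is the unavoidable price of delays that are unbounded and depend on the noise, and which algorithm pays no more?*

We measure the price by the functional

$$\Lambda_\kappa(T)=\Big(\mathbb E\big[\min\{\tau/T,1\}^{r}\,\mathbf 1\{\tau>T/\kappa\}\big]\Big)^{1/r},\qquad r=\frac{q}{2(q-1)}. \tag{2}$$

Here $\tau$ is a random variable that dominates the delays, and the noise has $q\in[2,\infty]$ moments. Thus $r=1$ for finite variance and $r=1/2$ for bounded noise. With $n$ queries per step, the classical rate $1/(nT)$ is replaced by

$$\mathcal E_\kappa(T)=\frac1{nT}+\Lambda_\kappa(T). \tag{3}$$

The new term does not decrease with $n$, and it can be the leading one.

### 1.1 MAIN CONTRIBUTIONS

All lower bounds below hold for arbitrary randomized algorithms, in sufficiently high dimension. Condition numbers are at least $24$.

**1) A random deadline and a speed limit.** We give a nearly unbiased estimator whose willingness to wait is proportional to the fraction of missing answers (Lemma 1). On the other side, we build operators on which information advances at a bounded speed, however many queries are made (Lemmas 2 and 4). Both constructions lead to (2).

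**2) One time scale.** For every delay law with finite median, we determine the time needed to reach a given accuracy (Theorem 1). The bounds match up to constant factors in time and accuracy and an additive burn-in.

**3) Two time scales.** The noise of the slow equation is weighted by $\mathcal E_{\kappa_f}(T)$, and that of the fast equation by $\mathcal E_{\kappa_f\kappa_g}(T)$ (Theorem 2). For doubling tails, the bounds match up to a factor $\log^2\kappa_f$ and an exponentially small transient. For tails $t^{-\gamma}$ with $\nu=\gamma/r\ne1$, the delay term has exact order $(\kappa_f\kappa_g)^{(\nu-1)_+}T^{-\nu}$.

**4) No strong monotonicity.** For monotone and for smooth convex problems on a ball, with one time scale, we find the minimax error up to constants and a median-delay term (Theorem 3). For power tails with $\nu>1$, the delay terms are $T^{-\nu/(\nu+1)}$ and $T^{-2\nu/(\nu+3)}$, respectively.

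To our knowledge, these are the first minimax bounds for SA under noise-dependent delays that track the conditioning.

### 1.2 RELATED WORK

#### 1.2.1 TWO-TIME-SCALE STOCHASTIC APPROXIMATION

Shen & Chen (2022) proved the rate $\mathcal O(1/T)$ when the fast solution map is smooth, and Chandak (2025) obtained it without smoothness. Sarkar & Aggarwal (2026) described how nonlinearity limits the classical recursion. These works have no delays. EF-TTSA adds bounded delays and gives upper bounds only.

#### 1.2.2 DELAYED AND ASYNCHRONOUS UPDATES

For stochastic gradient descent, Arjevani et al. (2020) and Stich & Karimireddy (2020) showed that a bounded delay has a higher-order effect. Mishchenko et al. (2022), Tyurin & Richtárik (2023) and Attia et al. (2025) removed the dependence on the largest delay when timing is unrelated to the noise. Wu & Luo (2026) treat heavy-tailed noise in asynchronous methods. Tyurin & Richtárik (2023) and Mahran et al. (2026) also study nonconvex problems whose workers differ in both data and speed.

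Outcomes that depend on completion times were studied in simulation by Glynn & Heidelberger (1991), and in bandits by Manegueu et al. (2020) and Lancewicki et al. (2021). The critical tail exponent $1/2$ for bounded observations already appears in Manegueu et al. (2020). At a fixed query point, the obstacle is the mass that has not arrived by time $T$, which gives $\Lambda_1(T)$. Our results concern the further price of choosing query points adaptively.

#### 1.2.3 DEBIASING AND LOWER BOUNDS

Our estimator uses the inverse-probability weights of Horvitz & Thompson (1952) and random truncation as in Rhee & Glynn (2015). Multilevel debiasing of an inner solver is taken from Asi et al. (2021). Hidden chains of directions go back to Nemirovski (1994). Arjevani et al. (2023) and Woodworth et al. (2021) conceal the next link of a chain inside the noise. Our chain has links of all lengths, and a link is concealed for a time proportional to its length.

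## 2 PRELIMINARIES

We study (1) under the following conditions.

**Assumption 1.** *For each $x$, the map $g(x,\cdot)$ has exactly one zero $y^*(x)$, and $y^*$ is $1$-Lipschitz.*

**Assumption 2.** *The maps $f$ and $g$ are Lipschitz, with constants $L_f$ and $L_g$, for the distance $\|x-x'\|+\|y-y'\|$.*

**Assumption 3.** *Put $F(x)=f(x,y^*(x))$. There are $x^*$ and $\lambda_f,\lambda_g>0$ such that, for all $x,y$,*

$$\langle F(x),x-x^*\rangle\le-\lambda_f\|x-x^*\|^2,\qquad \langle g(x,y),y-y^*(x)\rangle\le-\lambda_g\|y-y^*(x)\|^2 .$$

We write $\kappa_f=L_f/\lambda_f$ and $\kappa_g=L_g/\lambda_g$, and suppose $\|x^*\|^2+\|y^*(0)\|^2\le D^2$.

At each step $k=0,1,\dots$, an algorithm submits at most $n$ query points. The answer to a query $(x,y)$ is $(f(x,y)+\xi,\,g(x,y)+\psi)$. It becomes available at step $k+\tau'$, where $\tau'\in\{1,2,\dots,\infty\}$ is its delay.

**Assumption 4.** *Given the past, each triple $(\xi,\psi,\tau')$ is drawn independently from a law determined by its query point. For some $q\in[2,\infty]$ and a fixed random variable $\tau\in\{1,2,\dots,\infty\}$, every such law satisfies*

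$$\mathbb E\xi=0,\quad \mathbb E\psi=0,\quad \|\xi\|_{L^q}\le\sigma_\xi,\quad \|\psi\|_{L^q}\le\sigma_\psi,\quad \mathbb P(\tau'>t)\le\mathbb P(\tau>t)\ \ \forall t .$$

Nothing is assumed about the dependence within a triple. The noise bounds are positive. We let $\tau_0$ be the least integer with $\mathbb P(\tau\le\tau_0)\ge1/2$, and suppose it is finite. Algorithms may use the constants above and the law of $\tau$.

A problem with *one time scale* has a single $L$-Lipschitz operator $h$ with $\langle h(x),x-x^*\rangle\le-\lambda\|x-x^*\|^2$ and $\|x^*\|\le D$. Its oracle satisfies Assumption 4 with noise bound $\sigma$, and $\kappa=L/\lambda$.

**Remark 1.** *A Lipschitz constant $L_y>1$ for $y^*$ reduces to Assumption 1 on dividing $y$ and $g$ by $L_y$. This multiplies $L_f$ by $L_y$ and divides $\sigma_\psi$ by it. Unlike EF-TTSA, we place no bound on the Lipschitz constant of $\nabla y^*$, and we let the noise law vary with the query point. Our hard instances use both freedoms.*

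Below, $c,C>0$ are universal constants unless stated otherwise. By (2), $\Lambda_\kappa(T)$ is nonincreasing in $T$ and nondecreasing in $\kappa\ge1$. Moreover,

$$\Lambda_{a\kappa}(aT)\le\Lambda_\kappa(T)\ \ (a\ge1),\qquad S\Lambda_{\kappa'}(S)\le T\Lambda_\kappa(T)\ \ (S\le T,\ S/\kappa'\ge T/\kappa). \tag{4}$$

The same properties hold for $\mathcal E$.

### 2.1 MOTIVATING APPLICATION EXAMPLES

#### 2.1.1 LEARNING FROM ROLLOUTS

An update computed from an episode is ready when the episode ends. The length of the episode therefore affects both the update and its delay. Dropping unfinished episodes changes the equation being solved.

#### 2.1.2 BILEVEL AND COMPOSITIONAL OPTIMIZATION ACROSS CLIENTS

Suppose each query goes to a random client. The noise is the difference between that client's operator and the population operator, and the delay is that client's response time. Assumption 4 allows slow clients to hold systematically different data.

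## 3 RANDOM DEADLINES MEET NOISE-DEPENDENT DELAYS

This section gives one tool for the upper bounds and one for the lower bounds. The first, Algorithm 1, estimates an operator $h$ at a point $z$.

---

**Algorithm 1** Random-Deadline Estimate $\mathrm{RD}(z;T,\kappa)$

---

1. Set $t=T/\kappa$, $B=n\lceil t\rceil$ and $A=(T\Lambda_\kappa(T))^r$.
2. Query $z$ and wait $\tau_0$ steps. Repeat until an attempt is answered in time, and call its answer $P$.
3. Query $z$ another $B$ times over $\lceil t\rceil$ steps. Denote the answers and delays by $G_i,\tau_i$, and put $N(s)=\#\{i:\tau_i\ge s\}$.
4. For integers $s\ge1$, put $\pi(s)=1$ if $s\le t$, put $\pi(s)=0$ if $s>T$, and otherwise put
$$\pi(s)=\min\Big\{1,\ \frac tA\cdot\frac{N(s)}B\cdot s^{r-1}\Big\}.$$
5. Draw $\upsilon$ uniformly from $(0,1)$. Wait until the last query has age $\Theta=\max\{s:\pi(s)>\upsilon\}$.
6. Return $\displaystyle \hat H=P+\frac1B\sum_{i:\tau_i\le\Theta}\frac{G_i-P}{\pi(\tau_i)}$.

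---

If $A=0$, no delay exceeds $t$, and we set $\pi(s)=0$ for $s>t$. The sequence $\pi$ is nonincreasing, and $N(s)$ is known when the last query has age $s-1$. Hence line 5 can be carried out online. Error feedback eventually delivers each update with weight one. Algorithm 1 gives each answer with delay at most $T$ the weight one in expectation.

**Lemma 1.** *Under Assumption 4 with noise bound $\sigma$, let $\kappa\ge1$ and $T\ge\kappa\tau_0$. Algorithm 1 takes expected time at most $CT/\kappa$, and*

$$\|\mathbb E\hat H-h(z)\|^2\le9\sigma^2\Lambda_\kappa(T),\qquad \mathbb E\|\hat H-h(z)\|^2\le C\kappa\sigma^2\mathcal E_\kappa(T).$$

For the lower bounds, split the variable into finitely many blocks $z_i\in\mathbb R^d$. Give block $i$ a *birth time* $b_i$ and a hidden unit vector $v_i$. The $v_i$ are independent and uniform. For a small $\zeta>0$, call block $i$ of a point *quiet* if $|\langle z_i,v_i\rangle|\le\zeta\|z_i\|$.

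**Lemma 2 (speed limit).** *Let the delays be independent copies of $\tau$. Suppose there are maps $\mathcal G_k$ with the following property: if all blocks of $z$ born after time $k$ are quiet, then the answer to $z$ with delay $t$ equals $\mathcal G_k(z,t,(v_i)_{b_i\le k+t})$. If $d$ is large enough, then for every algorithm stopping at time $T$, all output blocks born after $T$ are quiet with probability at least $9/10$.*

## 4 STOCHASTIC APPROXIMATION WITH ONE TIME SCALE

We first combine Algorithm 1 with the extragradient method of Korpelevich (1976). We then show that the combination is optimal.

---

**Algorithm 2** Extragradient Epoch

---

1. **Input:** a point $z_0$, an integer $K$, and a routine returning an estimate $\hat H_j$ of $h(z_j)$. Set $\eta=1/(8L)$.
2. **for** $k=0,\dots,K-1$: set $z_{2k+1}=z_{2k}+\eta\hat H_{2k}$, and then $z_{2k+2}=z_{2k}+\eta\hat H_{2k+1}$.
3. Return $z_{\hat\jmath}$, where $\hat\jmath$ is uniform on $\{1,3,\dots,2K-1\}$.

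---

The next lemma allows the routine to carry a warm-start error $e_j$, which is needed in Section 5. We write $\mathbb E_j$ for expectation given the history before call $j$.

**Lemma 3.** *Let $h$ be $2L$-Lipschitz with $\langle h(x),x-x^*\rangle\le-\lambda\|x-x^*\|^2$, and let $\kappa=L/\lambda\ge1$. Suppose that, for a constant $u$ and numbers $e_j\ge0$ determined before call $j$,*

$$\begin{aligned}
\mathbb E_j\|\hat H_j-h(z_j)\|^2&\le\kappa u+L^2e_j^2/20,\\
\|\mathbb E_j\hat H_j-h(z_j)\|^2&\le u+L\lambda e_j^2/20,\\
\mathbb Ee_{j+1}^2&\le\mathbb Ee_j^2/20+u/(L\lambda)+2\,\mathbb E\|z_{j+1}-z_j\|^2 .
\end{aligned}\tag{5}$$

*Then*

$$\mathbb E\big[\|z_{\hat\jmath}-x^*\|^2+e_{\hat\jmath}^2\big]\le\frac{C\kappa}K\big(\|z_0-x^*\|^2+e_0^2\big)+\frac{Cu}{\lambda^2}.$$

Fix $\theta\in(0,1)$ and $S\ge\kappa\tau_0$. Take $K=\lceil C\kappa/\theta\rceil$ and the routine $\mathrm{RD}(\cdot\,;S,\kappa)$, with $e_j=0$. We call this an *epoch of size $S$*. By Lemmas 1 and 3, it takes expected time $\mathcal O(S/\theta)$ and satisfies

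$$\mathbb E\|z_{\hat\jmath}-x^*\|^2\le\theta\|z_0-x^*\|^2+C\sigma^2\mathcal E_\kappa(S)/\lambda^2 . \tag{6}$$

The last term of (6) cannot be avoided.

**Lemma 4.** *Let $\kappa\ge24$. For every delay law and every algorithm stopping at time $T$, some problem with one time scale has*

$$\mathbb E\|\hat x-x^*\|^2\ge c\min\{D^2,\ \sigma^2\mathcal E_\kappa(48T)/\lambda^2\}.$$

In fact, the times needed at successive accuracies add up. Define

$$H(\varepsilon)=\inf\{T>0:\sigma^2\mathcal E_\kappa(T)\le\lambda^2\varepsilon^2\},\qquad \Sigma(\varepsilon)=\sum_{i\ge0:\ 2^i\varepsilon\le D}H(2^i\varepsilon),$$

with $\inf\emptyset=\infty$. Let $T^*(\varepsilon)$ be the least time by which some algorithm achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2$ on every problem with one time scale, in every dimension.

**Theorem 1.** *For $\kappa\ge24$, $q\in[2,\infty]$, $0<\varepsilon\le D$ and every delay law with finite median $\tau_0$,*

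$$c\,\Sigma(C\varepsilon)\ \le\ T^*(\varepsilon)\ \le\ C\,\Sigma(c\varepsilon)+C\kappa\tau_0\log(2D/\varepsilon).$$

**Remark 2.** *If $T<\kappa\tau_0$, then $\Lambda_\kappa(T)\ge1/(4\kappa)$. So when $D\le\sigma/(2\lambda\sqrt\kappa)$, every term of $\Sigma$ is at least $\kappa\tau_0$, and the burn-in can be dropped.*

**Remark 3.** *Lemma 2 and its proof remain valid if the algorithm chooses the delay of each query. In our hard instances for the term $\Lambda$, the answer is a function of the query and its delay. That term is therefore also unavoidable for a server that knows the response time of every client and selects clients freely.*

## 5 TTSA WITH NOISE-DEPENDENT DELAYS

For (1), we run Algorithm 2 on the reduced operator $F$, which is $2L_f$-Lipschitz. Evaluating $F$ requires solving the fast equation, and we randomize how long we spend on that. The upper bound uses a regularity condition, which holds for all power tails.

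**Assumption 5.** *There is $\beta_0$ such that $\mathbb P(\tau>t)\le\beta_0\,\mathbb P(\tau>2t)$ for all $t>0$.*

Put $\bar\sigma=L_f\sigma_\psi/\lambda_g$ and $J=\lfloor\log_2\kappa_f\rfloor$. For a size $S\ge\kappa_f\kappa_g\tau_0$ and $0\le j\le J$, define

$$S_j=\frac{2^jS}{\kappa_f},\qquad V_j=\sigma_\xi^2\mathcal E_1(S_j)+\bar\sigma^2\mathcal E_{\kappa_g}(S_j),\qquad w_j=\sqrt{2^jV_j},\qquad W=\sum_{j=0}^Jw_j .$$

Let $U(S)=W^2/\kappa_f$.

---

**Algorithm 3** Estimate of $F(x)$ from a Warm Start $y$

---

1. Draw a level $I$, equal to $j\in\{1,\dots,J\}$ with probability $p_j=4^{-j}+2^{-j}w_j/(2W)$, and to $0$ otherwise. Set $y_{-1}=y$.
2. **for** $j=0,\dots,I$: obtain $y_j$ from $y_{j-1}$ by an epoch of size $S_j$ for $g(x,\cdot)$. Let $Z_j$ be the estimate $\mathrm{RD}((x,y_j);S_j,1)$ of $f(x,y_j)$.
3. Return $Z_0$ if $I=0$, and $Z_0+(Z_I-Z_{I-1})/p_I$ otherwise. Keep $y_0$ as the next warm start.

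---

**Lemma 5.** *Let Assumptions 1–5 hold with $\kappa_f,\kappa_g\ge24$, and let the inner epochs use a sufficiently small constant $\theta$. Algorithm 3 takes expected time at most $CS/\kappa_f$. It satisfies (5) for $h=F$, with $L=L_f$, $\lambda=\lambda_f$, $u=CU(S)$ and warm-start error $\|y-y^*(x)\|$. The constants depend only on $\beta_0$.*

The rate of the coupled problem is

$$\mathcal R(T)=\frac{\sigma_\xi^2\,\mathcal E_{\kappa_f}(T)+\bar\sigma^2\,\mathcal E_{\kappa_f\kappa_g}(T)}{\lambda_f^2}.$$

**Theorem 2.** *Let $\kappa_f,\kappa_g\ge24$.*

*(i) For every delay law and every algorithm stopping at time $T$, some problem satisfying Assumptions 1–4 has*

$$\mathbb E\|\hat x-x^*\|^2\ge c\min\{D^2,\mathcal R(CT)\}.$$

*(ii) Under Assumptions 1–5, for $T\ge C\kappa_f\kappa_g\tau_0$, an algorithm stopping by time $T$ achieves*

$$\mathbb E\big[\|\hat x-x^*\|^2+\|\hat y-y^*(\hat x)\|^2\big]\le D^2\exp\Big(-\frac{cT}{\kappa_f\kappa_g\tau_0}\Big)+\frac{CU(T)}{\lambda_f^2}.$$

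*Moreover, $U(T)/\lambda_f^2\le(1+\log_2\kappa_f)^2\,\mathcal R(T)$, and the quantity $\mathcal R(CT)$ in (i) is at least $c\,\mathcal R(T)$. The constants in (ii) depend only on $\beta_0$.*

**Corollary 1.** *Let $\kappa_f,\kappa_g\ge24$ and $\sigma_\xi=\bar\sigma=\sigma$. Suppose $\mathbb P(\tau>t)\asymp t^{-\gamma}$ for $t\ge1$, with $\gamma>0$ and $\nu=\gamma/r\neq1$. For all $T$ beyond a threshold independent of $n$, the minimax mean-squared error $\mathcal M(T)$ under Assumptions 1–4 satisfies*

$$c\Big(\frac1{nT}+\frac{(\kappa_f\kappa_g)^{(\nu-1)_+}}{T^\nu}\Big)\le\frac{\lambda_f^2}{\sigma^2}\mathcal M(T)\le C\Big(\frac{\log^2\kappa_f}{nT}+\frac{(\kappa_f\kappa_g)^{(\nu-1)_+}}{T^\nu}\Big).$$

*The constants depend only on $q$ and the law of $\tau$.*

**Remark 4.** *By Theorem 2, delays with a power tail are a higher-order perturbation exactly when $\gamma>r$. This means $\gamma>1/2$ for bounded noise and $\gamma>1$ for finite variance. At $\gamma=r$ the rate $1/T$ survives, but linear speedup in $n$ does not. For $\gamma<r$, no algorithm attains $1/T$.*

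**Remark 5.** *Discarding all answers later than $T/\kappa$ is suboptimal even with one time scale. Put $p=\mathbb P(\tau>T/\kappa)$ and $x^*=\pm\sigma p^{1/(2r)}/(2\lambda)$. The scalar answer $\lambda x^*\mathbf 1\{\tau>T/\kappa\}/p-\lambda x$ satisfies Assumption 4, and the retained answers do not reveal the sign. The error is thus at least $\sigma^2p^{1/r}/(4\lambda^2)$. For power tails with $\nu>1$, this exceeds the optimal delay term by a factor of order $\kappa$.*

## 6 STOCHASTIC APPROXIMATION WITHOUT STRONG MONOTONICITY

EF-TTSA leaves the non-strongly monotone case open. We treat it for one time scale, where the dependence on $\kappa$ in (2) turns into new exponents in $T$.

Let $\mathcal B$ be the ball of radius $D$ about the origin, and restrict queries and outputs to $\mathcal B$. Let $h$ be $L$-Lipschitz with a zero in $\mathcal B$. We consider two classes.

- **Monotone ($p=1$).** The operator $-h$ is monotone, and $\mathrm{err}(\hat x)=\sup_{x\in\mathcal B}\langle h(x),x-\hat x\rangle$.
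- **Convex ($p=2$).** Here $h=-\nabla\Phi$ with $\Phi$ convex, and $\mathrm{err}(\hat x)=\Phi(\hat x)-\min\Phi$.

Define

$$R_p(T)=\min\Big\{LD^2,\ \inf_{m\in\{1,2,\dots\}}\Big[\frac{LD^2}{m^p}+\sigma D\sqrt{\mathcal E_m(T)}\Big]\Big\}.$$

**Theorem 3.** *Let $p\in\{1,2\}$, and let the oracle satisfy Assumption 4.*

*(i) Every algorithm stopping at time $T$ has $\mathrm{err}\ge cR_p(T)$ with probability at least $1/3$ on some problem in the class.*

*(ii) For $T\ge\tau_0$, an algorithm stopping by time $CT$ has $\mathrm{err}\le C\big(R_p(T)+LD^2(\tau_0/T)^p\big)$ with probability at least $3/4$ on every problem in the class.*

**Remark 6.** *Take a power tail and fix $L,D,\sigma$. By (15) in the appendix,*

$$R_p(T)\asymp\frac1{\sqrt{nT}}+\begin{cases}T^{-\nu/2},&\nu<1,\\ T^{-p\nu/(2p+\nu-1)},&\nu>1.\end{cases}$$

*For monotone problems with $\nu>1$, additional queries stop helping at $n\asymp T^{(\nu-1)/(\nu+1)}$.*

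## 7 CONCLUSION AND FUTURE WORK

When delays depend on the noise, the functional (2) determines how far they limit the accuracy and the parallel speedup of SA. A random deadline attains this limit, within the factors and transients stated above. The fast equation of TTSA is sensitive to delays that are $\kappa_g$ times shorter than those that matter for the slow equation.

We have not closed the factor $\log^2\kappa_f$ in Theorem 2. Our algorithms also use the law of $\tau$. Our hard instances are high-dimensional, and their individual answers are discontinuous in the query point. Adaptation to an unknown law, fixed dimension and smooth samples remain open.

# APPENDIX

## A. MISSING PROOFS FOR SECTION 3

We use the identities $1-1/q=1/(2r)$, $q(r-\tfrac12)=r$ and $1-r=r(1-2/q)$, with the usual interpretation for $q=\infty$.

### A.1. PROOF OF LEMMA 1

Write $h=h(z)$. By "the data" we mean $P$ and all pairs $(G_i,\tau_i)$.

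*Time.* Each attempt in line 2 succeeds with probability at least $1/2$. So line 2 takes expected time at most $2\tau_0\le2t$, and $\|P-h\|_{L^q}\le2\sigma$. Given the data, $\mathbb P(\Theta\ge s)=\pi(s)$. Since $\mathbb EN(s)\le B\,\mathbb P(\tau\ge s)$,

$$\mathbb E\Theta\le t+\frac tA\,\mathbb E\sum_{t<s\le\min\{\tau,T\}}s^{r-1}\le t+\frac tr\le3t .$$

*Conditional mean.* Put $X_i=\|G_i-P\|$, so that $\|X_i\|_{L^q}\le3\sigma$. If $\tau_i\le T$, then $\pi(\tau_i)>0$. Hence

$$\mathbb E[\hat H\mid\text{data}]=\frac1B\sum_iG_i-Y,\qquad Y=\frac1B\sum_i(G_i-P)\mathbf 1\{\tau_i>T\}.$$

The first average has mean $h$ and variance at most $\sigma^2/B$. Given $P$, the terms of $Y$ are independent. By Hölder's inequality, their conditional means have norm at most $(\sigma+\|P-h\|)\,\mathbb P(\tau>T)^{1/(2r)}$. Since $\mathbb P(\tau>T)^{1/r}=\Lambda_1(T)\le\Lambda_\kappa(T)$, we get

$$\|\mathbb EY\|^2\le9\sigma^2\Lambda_\kappa(T),\qquad\mathbb E\|Y\|^2\le9\sigma^2/B+9\sigma^2\Lambda_\kappa(T).$$

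This proves the bias bound.

*Conditional variance.* Given the data, the weights $\mathbf 1\{\tau_i\le\Theta\}/\pi(\tau_i)$ of two answers with delays at most $T$ have covariance $1/\pi(s)-1$, where $s$ is the smaller delay. This is zero for $s\le t$. Otherwise it lies between $0$ and $ABs^{1-r}/(tN(s))$.

Label the answers with delays in $(t,T]$ as $(1),(2),\dots$, in decreasing order of delay. Then $N(\tau_{(k)})\ge k$. With $M_k=k^{-1}\sum_{j\le k}X_{(j)}$, we obtain

$$\mathrm{Var}(\hat H\mid\text{data})\le\frac{2A}t\cdot\frac1B\sum_kX_{(k)}M_k\,\tau_{(k)}^{1-r}.$$

Hardy's inequality gives $\|M\|_{\ell^q}\le2\|X\|_{\ell^q}$. Stochastic domination gives $\mathbb E[B^{-1}\sum_k\tau_{(k)}^r]\le A$. Apply Hölder's inequality to $\mathbb E[B^{-1}\sum_k(\cdot)]$, with exponents $q$, $q$ and $q/(q-2)$. The result is

$$\mathbb E\,\mathrm{Var}(\hat H\mid\text{data})\le\frac{2A}t\cdot3\sigma\cdot6\sigma\cdot A^{1-2/q}=\frac{36\sigma^2A^{1/r}}t=36\kappa\sigma^2\Lambda_\kappa(T).$$

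Together with $1/B\le\kappa/(nT)$, this proves the mean-squared bound. $\square$

### A.2. PROOF OF LEMMA 2

Run the algorithm against a modified oracle that answers every query made at step $k$ by $\mathcal G_k$. An answer available at step $k'$ then involves only its query, its delay and vectors born by time $k'$. By induction, the queries at step $k'$ are independent of all vectors born later. The same holds for the output at time $T$.

If $z_i$ is independent of $v_i$, Markov's inequality shows that block $i$ fails to be quiet with probability at most $1/(d\zeta^2)$. Take a union bound over all blocks and over the at most $nT+1$ points. For large $d$, with probability at least $9/10$, every point is quiet in all blocks not yet born. On this event the modified run and the true run coincide. $\square$

Averaging over $(v_i)$ turns each application of Lemma 2 into a bound for one fixed problem.

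## B. MISSING PROOFS FOR SECTION 4

### B.1. PROOF OF LEMMA 3

Put $d_k=\|z_{2k+1}-z_{2k}\|$ and $d_k'=\|z_{2k+2}-z_{2k+1}\|$. Expanding squares gives

$$\|z_{2k+2}-x^*\|^2=\|z_{2k}-x^*\|^2+2\eta\langle\hat H_{2k+1},z_{2k+1}-x^*\rangle+d_k'^2-d_k^2. \tag{7}$$

If call $2k+1$ has conditional bias $b$, the inner product has conditional mean at most $-\frac\lambda2\|z_{2k+1}-x^*\|^2+\|b\|^2/(2\lambda)$. Define

$$\mathsf S=\sum_{k<K}\mathbb E\|z_{2k+1}-x^*\|^2,\quad \mathsf P=\sum_{k<K}\mathbb Ed_k^2,\quad \mathsf P'=\sum_{k<K}\mathbb Ed_k'^2,\quad \mathsf Q=\sum_{j<2K}\mathbb Ee_j^2,$$

and $\mathsf X=\|z_0-x^*\|^2+e_0^2+Ku/(L\lambda)$. Summing (7) and using the second line of (5) yields

$$\eta\lambda\mathsf S+\mathsf P\le\mathsf P'+\mathsf Q/160+C\mathsf X. \tag{8}$$

Since $d_k'=\eta\|\hat H_{2k+1}-\hat H_{2k}\|$, the Lipschitz bound and the first line of (5) give $\mathsf P'\le\frac3{16}\mathsf P+\mathsf Q/400+C\mathsf X$. The third line gives $\mathsf Q\le3(\mathsf P+\mathsf P')+C\mathsf X$. Therefore $\mathsf P'\le\mathsf P/5+C\mathsf X$ and $\mathsf Q\le4\mathsf P+C\mathsf X$.

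Substituting in (8) gives $\eta\lambda\mathsf S+\mathsf P/2\le C\mathsf X$. Hence $(\mathsf S+\mathsf Q)/K\le C\kappa\mathsf X/K$, which is the claim. $\square$

### B.2. INTERMEDIATE LEMMAS

**Networks.** Take a finite acyclic graph with a source $0$, born at time $0$. Every other node $i$ has a block $z_i$, a hidden vector $v_i$, a birth time $b_i$ and an amplitude $a_i>0$. The edge $j\to i$ has a weight $J_{ji}(t)\ge0$ for each delay $t$. We require $J_{ji}(t)=0$ unless $b_i-b_j\le t$. Put $\bar J_{ji}=\mathbb EJ_{ji}(\tau)$ and $\mathrm{in}_i=\sum_j\bar J_{ji}$.

For $\zeta\le1/4$, fix a smooth $(1+2\zeta)$-Lipschitz function $\phi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1-\zeta,\infty)$. Set $\varphi_0=1$ and $\varphi_i(z)=\phi(\|z_i/a_i-v_i\|)$. Define

$$h_i(z)=\frac1{a_i}\sum_j\bar J_{ji}\Big(\varphi_j(z)v_i-\frac{z_i}{a_i}\Big). \tag{9}$$

This operator vanishes at $z_i^*=a_iv_i$. A quiet block satisfies

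$$\|z_i-z_i^*\|\ge(1-\zeta)a_i,\qquad\varphi_i(z)=0. \tag{10}$$

Let $b(z)=\max\{b_j:\varphi_j(z)>0\}$. The oracle draws a copy of $\tau$ and answers with that delay. In every block with $b_i>b(z)$, it replaces $\bar J_{ji}\varphi_j$ in (9) by $J_{ji}(\tau)\varphi_j$. The other blocks are exact. The answer is unbiased.

This oracle satisfies the hypothesis of Lemma 2. Indeed, if all blocks born after $k$ are quiet, then $b(z)\le k$, and the values $\varphi_j(z)$ are determined by vectors born by time $k$. Any later vector $v_i$ appears only through a term $J_{ji}(\tau)\varphi_j>0$, which forces $b_i\le k+\tau$.

**Lemma 6.** *Let $\mathcal V$ be a set of non-source nodes, and put $\mathrm{out}_j=\sum_{i\in\mathcal V}\bar J_{ji}$. Suppose that $\mathrm{in}_i-\mathrm{out}_i\ge3\lambda a_i^2$ and $\mathrm{in}_i\le\omega a_i^2$ on $\mathcal V$. If $\zeta$ is small and the other blocks are held fixed, then $-(h_i)_{i\in\mathcal V}$ is $\lambda$-strongly monotone and $2\omega$-Lipschitz.*

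*Proof.* Let $\Delta$ denote the difference between two points, and put $\delta_i=\|\Delta z_i\|/a_i$ and $\delta_0=0$. Then $|\Delta\varphi_j|\le(1+2\zeta)\delta_j$, so

$$\langle\Delta h,\Delta z\rangle\le\sum_{i\in\mathcal V}\sum_j\bar J_{ji}\big((1+2\zeta)\delta_j\delta_i-\delta_i^2\big)\le\frac12\sum_{i\in\mathcal V}\big((1+2\zeta)^2\mathrm{out}_i-\mathrm{in}_i\big)\delta_i^2 .$$

For small $\zeta$, this is at most $-\lambda\|\Delta z\|^2$. The linear part of (9) is $\omega$-Lipschitz. For the remaining part, the Cauchy–Schwarz inequality gives

$$\sum_{i\in\mathcal V}\frac1{a_i^2}\Big(\sum_j\bar J_{ji}|\Delta\varphi_j|\Big)^2\le\omega\sum_j\mathrm{out}_j|\Delta\varphi_j|^2. \tag{11}$$

Since $(1+2\zeta)^2\mathrm{out}_j\le\mathrm{in}_j$ on $\mathcal V$, the right side is at most $\omega^2\|\Delta z\|^2$. $\square$

**Tracks.** A *track* has parameters $(m,S,\lambda,\rho)$ with $\Lambda_m(S)>0$. It consists of nodes $1,\dots,2m$ of amplitude $a=\rho/\sqrt m$, attached to an entry node that we index by $0$. Node $i$ is born $\min\{i,m+1\}S/m$ after the entry. The nodes $m+1,\dots,2m$ form its *tail*. They are all born at one time, more than $S$ after the entry.

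For a delay $t$, put $\ell=\ell(t)=\min\{\lfloor mt/S\rfloor,m\}$, and let $\mathsf A=\mathbb E\,\ell(\tau)^r$. If $\ell=0$, all weights are zero. Otherwise, node $i$ receives one edge, from node $\max\{i-\ell,0\}$, of weight

$$\frac{4\lambda a^2}{\mathsf A}\,(3m-i)\,\ell^{r-1}.$$

This edge spans at most $\ell S/m\le t$ units of birth time, as required. Powers of $\ell$ are read as $0$ when $\ell=0$.

**Lemma 7.** *Counting only the edges of the track, each of its nodes satisfies $\mathrm{in}_i-\mathrm{out}_i\ge4\lambda a^2$ and $\mathrm{in}_i\le12\lambda ma^2$. The entry has $\mathrm{out}_0\le12\lambda\rho^2$. The noise in the track has $L^q$ norm at most $\sigma$ whenever*

$$1152\,\lambda^2\rho^2\le\sigma^2\Lambda_m(S). \tag{12}$$

*Proof.* Since $3m-i-\ell\ge0$,

$$\mathrm{in}_i-\mathrm{out}_i\ge\frac{4\lambda a^2}{\mathsf A}\,\mathbb E\big[\big((3m-i)-(3m-i-\ell)\big)\ell^{r-1}\big]=4\lambda a^2 .$$

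The bound on $\mathrm{in}_i$ follows from $\mathbb E\ell^{r-1}\le\mathsf A$. The bound on $\mathrm{out}_0$ holds because the entry sends $\ell$ edges.

The noise is $\Xi-\mathbb E\Xi$, where $\Xi$ collects the sampled terms. A nonzero sampled term joins a node born by $b(z)$ to a node born later. At most $\ell$ edges do so, and they enter distinct blocks. Hence

$$\|\Xi\|\le\frac{12\lambda am}{\mathsf A}\,\ell^{r-1/2},\qquad \|\Xi-\mathbb E\Xi\|_{L^q}\le24\lambda am\,\mathsf A^{-1/(2r)} .$$

Finally, $\ell(\tau)\ge\frac m2\min\{\tau/S,1\}\mathbf 1\{\tau>S/m\}$. Therefore

$$\mathsf A^{1/r}\ge m\Lambda_m(S)/2, \tag{13}$$

and the squared $L^q$ norm of the noise is at most $1152\lambda^2\rho^2/\Lambda_m(S)$. $\square$

### B.3. PROOF OF LEMMA 4

Attach one track to the source, with $m=\lfloor\kappa/24\rfloor$ and $S=T$. Take the largest $\rho$ satisfying (12) and $2\rho^2\le D^2$. By Lemmas 6 and 7, this is an admissible problem. By Lemma 2 and (10), the tail contributes squared error at least $(1-\zeta)^2\rho^2$ with probability $9/10$. Since $m\ge\kappa/48$, (4) gives $\Lambda_m(T)\ge\Lambda_\kappa(48T)$. This proves the part involving $\Lambda$, which is trivial if $\Lambda_m(T)=0$.

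The term $1/(nT)$ is classical. Take $h(x)=\lambda(x^*-x)$ on $\mathbb R$, with

$$x^*=\pm\min\{D,\ c\sigma/(\lambda\sqrt{nT})\}.$$

Answer by $Y-\lambda x$, where $Y\in\{\pm\sigma/2\}$ has mean $\lambda x^*$, and use independent delays. The Kullback–Leibler divergence between the two laws of $nT$ samples is $\mathcal O(c^2)$. For small $c$, Pinsker's inequality shows that one of the two signs gives $|\hat x-x^*|\ge|x^*|$ with probability at least $1/3$. The worse of the two constructions proves the lemma. $\square$

### B.4. PROOF OF THEOREM 1

*Upper bound.* Abort an epoch when it exceeds $1/\theta$ times the bound on its expected time, and return its starting point in that case. Given the starting point, this happens with probability at most $\theta$. So (6) holds with $2\theta$ in place of $\theta$, within a deterministic time $\mathcal O(S/\theta^2)$.

Take $\theta=1/16$ and $\varepsilon_i=2^ic\varepsilon$. Run through the indices with $\varepsilon_i\le D$ in decreasing order, using epochs of size $\max\{2H(\varepsilon_i),\kappa\tau_0\}$. Epoch $i$ divides the mean-squared error by $8$ and adds at most $C\varepsilon_i^2$. By induction, the error after it is at most $2C\varepsilon_i^2$. For small $c$, the final error is at most $\varepsilon^2$. Adding the epoch sizes gives the bound.

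*Lower bound.* Now put $\varepsilon_i=2^iC\varepsilon$, and consider the indices with $\varepsilon_i\le D$. Those with $H(\varepsilon_i)\le4\sigma^2/(n\lambda^2\varepsilon_i^2)$ contribute $\mathcal O(\sigma^2/(n\lambda^2\varepsilon^2))$ in total. For large $C$, Lemma 4 shows that this much time is necessary, up to a constant.

For each other index, put $T_i=H(\varepsilon_i)/2$. If $H(\varepsilon_i)=\infty$, take $T_i$ arbitrarily large. Then $\sigma^2\Lambda_\kappa(T_i)\ge\lambda^2\varepsilon_i^2/2$. By (4), the track with

$$m=\lfloor\kappa/24\rfloor,\qquad S_i=T_i/48,\qquad\rho_i=\varepsilon_i/48$$

satisfies (12). Keep the residue class of $i$ modulo $3$ with the largest sum of $S_i$. Arrange its tracks in decreasing order of $\rho_i$, so that $\rho$ falls by a factor of at least $8$ each time.

Attach the first track to the source. After a track with parameters $\rho$ and $a$, insert a *junction* of amplitude $\rho/\sqrt8$, born together with the tail. It receives an edge of constant weight $\lambda a^2$ from each tail node, and it is the entry of the next track.

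Tail nodes still have $\mathrm{in}-\mathrm{out}\ge3\lambda a^2$. The junction has $\mathrm{in}=\lambda\rho^2$ and $\mathrm{out}\le12\lambda\rho^2/64$. Thus Lemma 6 applies to the whole network with $\omega=12\lambda m$. The tracks occupy consecutive intervals of birth time, so at most one of them is noisy at any query. Also $\|x^*\|^2\le3\sum_i\rho_i^2\le D^2$. The problem is therefore admissible.

The last tail is born after the sum of the retained $S_i$. By Lemma 2 and (10), an algorithm that stops by then has mean-squared error at least $(C\varepsilon/48)^2/2$. For large $C$, this exceeds $\varepsilon^2$. $\square$

## C. MISSING PROOFS FOR SECTION 5

Integrating the tail in (2) gives

$$\Lambda_\kappa(T)^r=\kappa^{-r}\,\mathbb P(\tau>T/\kappa)+\int_{1/\kappa}^1rs^{r-1}\,\mathbb P(\tau>sT)\,ds. \tag{14}$$

Under Assumption 5, it follows that $\mathcal E_\kappa(T/2)\le\beta\,\mathcal E_\kappa(T)$, where $\beta=\max\{2,\beta_0^2\}$. The functions $U$ and $\mathcal R$ inherit this property, and $V_{j-1}\le\beta V_j$.

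### C.1. PROOF OF LEMMA 5

We have $\sum_jp_j<1$ and $\sum_jp_j2^j\le3/2$. Level $j$ takes expected time $\mathcal O(S_j)$, so the expected total is $\mathcal O(S_0)=\mathcal O(S/\kappa_f)$.

Let $e=\|y-y^*(x)\|$ and $\theta\le\min\{1/8,1/(2\beta)\}$. Iterating (6) gives

$$\mathbb E\|y_j-y^*(x)\|^2\le\theta^{j+1}e^2+CV_j/L_f^2 .$$

Lemma 1 and Assumption 2 then give

$$\mathbb E\|Z_j-F(x)\|^2\le2L_f^2\theta^{j+1}e^2+CV_j .$$

We may regard the whole sequence $(Z_j)$ as drawn independently of $I$. The returned estimate $\hat F$ then has mean $\mathbb EZ_J$. Since $2^J\ge\kappa_f/2$, its squared bias is at most $4\theta L_f\lambda_fe^2+CU(S)$.

Next, $1/p_j\le4^j$ and $V_j/p_j\le2Ww_j$. Hence

$$\mathbb E\|\hat F-F(x)\|^2\le2\,\mathbb E\|Z_0-F(x)\|^2+2\sum_{j=1}^J\frac{\mathbb E\|Z_j-Z_{j-1}\|^2}{p_j}\le C'\theta L_f^2e^2+CW^2,$$

where $C'$ is universal and $W^2=\kappa_fU(S)$.

Finally, if the next call is at $x'$, Assumption 1 gives

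$$\|y_0-y^*(x')\|^2\le2\|y_0-y^*(x)\|^2+2\|x'-x\|^2 .$$

The first term on the right has mean at most $2\theta e^2+CU(S)/(L_f\lambda_f)$. For small $\theta$, these three estimates give (5). $\square$

### C.2. PROOF OF THEOREM 2

*Part (ii).* Use Algorithm 3 inside Algorithm 2, and return the selected point together with the warm start of its call. Abort long epochs as in B.4. By Lemmas 3 and 5, we obtain an epoch of duration at most $CS$. It divides the mean of $\|x-x^*\|^2+\|y-y^*(x)\|^2$ by $2\beta$ and adds at most $CU(S)/\lambda_f^2$.

Start at the origin, and spend the first half of the time on epochs of size $S_{\min}=\kappa_f\kappa_g\tau_0$. The error is then at most $D^2e^{-cT/S_{\min}}+2CU(S_{\min})/\lambda_f^2$.

In the second half, double the size at every epoch. Since $U(S/2)\le\beta U(S)$, the same bound holds after each epoch, with its size as the argument of $U$. The last size is at least $cT$, and $U(cT)\le CU(T)$. This proves the error bound.

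By (4), $S_jV_j\le T\lambda_f^2\mathcal R(T)$ when $S=T$. Therefore

$$U(T)=\Big(\sum_{j=0}^J\sqrt{S_jV_j/T}\Big)^2\le(J+1)^2\lambda_f^2\mathcal R(T).$$

The last assertion follows from the doubling property of $\mathcal R$.

*Part (i).* Put $M=\lfloor\kappa_f/24\rfloor$ and $m=\lfloor\kappa_g/24\rfloor$. Let $h$ be either problem from B.3, built with constants $(L_f,\lambda_f)$ and radius $D/2$. There are two ways to embed it in (1):

$$(f,g)=\big(h(x),\,-\lambda_gy\big),\qquad (f,g)=\big(L_fy,\ \lambda_g(h(x)/L_f-y)\big).$$

Both satisfy Assumptions 1–3, with $F=h$ and $\|y^*(0)\|\le\|x^*\|$. The first permits noise $\sigma_\xi$ in $h$, and the second permits noise $\bar\sigma$. This gives the lower bound

$$c\min\{D^2,\ (\sigma_\xi^2+\bar\sigma^2)\,\mathcal E_M(T)/\lambda_f^2\}.$$

To capture delays shorter than $S=T/M$, we use a third problem. It has slow nodes $1,\dots,2M$ of amplitude $\alpha=2\rho$, whose blocks form $x$. For each $k$, attach a track with parameters $(m,S,\lambda_g,\rho)$ to slow node $k-1$, where node $0$ is the source. The blocks of these tracks form $y$.

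Slow node $k$ is born with the tail of track $k$. It receives equal constant weights from that tail, with total

$$\mathrm{in}_k=4\lambda_f\alpha^2(2M+1-k).$$

Let $f$ and $g$ be the slow and fast blocks of (9). We check the assumptions for small $\zeta$.

- *Fast operator.* By Lemmas 6 and 7, $-g(x,\cdot)$ is $\lambda_g$-strongly monotone and $L_g$-Lipschitz. Each entry sends total weight at most $3\lambda_g\alpha^2$. So (11) shows that $g$ is Lipschitz in $x$ with constant $6(1+2\zeta)\lambda_g\sqrt m\le L_g$.
- *Fast solution.* Solving $g=0$ in order gives $y_i^*=au_iv_i$ and $\varphi_i=\phi(1-u_i)$, where $u_i$ is a convex combination of earlier values $\varphi_j$. In track $k$, each $u_i$ and $\varphi_i$ is thus a $(\chi/\alpha)$-Lipschitz function of $x_{k-1}$ alone, where $\chi=(1+2\zeta)^{2m+1}$. In track $1$ they are constant. Hence $\|\Delta y^*\|^2\le\chi^2\|\Delta x\|^2/2\le\|\Delta x\|^2$.
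- *Slow operator.* The map $f$ is $8\lambda_fM$-Lipschitz in $x$. The average of $\varphi_i$ over a tail is $((1+2\zeta)/\rho)$-Lipschitz. So $f$ is Lipschitz in $y$ with constant $16(1+2\zeta)\lambda_fM\le L_f$.
- *Reduced operator.* The operator $F$ has the form (9) on the path $0\to1\to\dots\to2M$, with each $\varphi_{k-1}$ replaced by a $(\chi/\alpha)$-Lipschitz function of $x_{k-1}$. On this path $\mathrm{in}_k-\mathrm{out}_k=4\lambda_f\alpha^2$. The proof of Lemma 6, with $\chi$ in place of $1+2\zeta$, shows that $-F$ is $\lambda_f$-strongly monotone.
- *Noise and radius.* The answers for $f$ are exact, and at most one track is noisy at any query. Also $\|x^*\|^2+\|y^*(0)\|^2=8M\rho^2+2\rho^2\le10M\rho^2$.

We may therefore take

$$\rho^2=\min\Big\{\frac{D^2}{10M},\ \frac{\sigma_\psi^2\Lambda_m(S)}{1152\lambda_g^2}\Big\}.$$

The slow nodes $k\ge M$ are born after $T$. By Lemma 2 and (10), the mean-squared error is at least

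$$cM\rho^2\ge c'\min\Big\{D^2,\ \frac{\bar\sigma^2}{\lambda_f^2}\cdot\frac{\Lambda_m(S)}M\Big\}.$$

This bound is trivial if $\Lambda_m(S)=0$. Splitting (2) at $\tau=S$ gives

$$\Lambda_{Mm}(T)^r\le\Lambda_M(T)^r+\big(\Lambda_m(S)/M\big)^r .$$

Since $M\ge\kappa_f/48$ and $m\ge\kappa_g/48$, (4) shows that the worst of these problems has error at least $c\min\{D^2,\mathcal R(48^2T)\}$. $\square$

### C.3. PROOF OF COROLLARY 1

For $T\ge\kappa$, (14) gives

$$\Lambda_\kappa(T)\asymp T^{-\nu}\times\begin{cases}1,&\nu<1,\\(1+\log\kappa)^{1/r},&\nu=1,\\ \kappa^{\nu-1},&\nu>1.\end{cases} \tag{15}$$

The lower bound follows from Theorem 2(i). For the upper bound,

$$\sqrt{S_jV_j}\le C\sigma\Big(n^{-1/2}+\kappa_g^{(\nu-1)_+/2}S_j^{(1-\nu)/2}\Big).$$

The second terms form a geometric sequence. Their sum is controlled by $S_J\asymp T$ when $\nu<1$, and by $S_0=T/\kappa_f$ when $\nu>1$. Substituting in $U(T)$ gives the claim. Beyond a threshold independent of $n$, the exponential term is smaller than the delay term, and the minimum with $D^2$ is inactive. $\square$

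## D. MISSING PROOFS FOR SECTION 6

### D.1. PROOF OF THEOREM 3(i)

We first show that, for each integer $m\ge1$, some problem forces

$$\mathrm{err}\ge c\min\big\{LD^2/m^p,\ \sigma D\sqrt{\Lambda_m(T)}\big\} \tag{16}$$

with probability at least $9/10$. We may suppose $\Lambda_m(T)>0$.

*Monotone case.* Use one track with $S=T$, $2\rho^2=D^2$ and

$$\lambda=\min\big\{L/(24m),\ \sigma\sqrt{\Lambda_m(T)}/(24D)\big\}.$$

It is admissible by Lemmas 6 and 7. Testing the supremum at $(\hat x+x^*)/2$ gives $\mathrm{err}(\hat x)\ge\lambda\|\hat x-x^*\|^2/4$. Now Lemma 2 and (10) prove (16).

*Convex case.* Take blocks $i=1,\dots,2m$, born at times $iT/m$. Put $a=D/\sqrt{2m}$ and $u_i=\langle z_i,v_i\rangle/a$, and set $u_i=1$ for $i\le0$. Define $\ell=\ell(\tau)$ and $\mathsf A$ as for a track with $S=T$. Let $\Psi(0)=0$ and $\Psi'(s)=\min\{(s-1/8)_+,1\}$. Define

$$\Phi(z)=\frac\Gamma{\mathsf Am}\,\mathbb E\Big[\ell^r\sum_{i=1}^{2m}\Psi\Big(\frac m\ell(u_{i-\ell}-u_i)\Big)\Big],\qquad\Gamma=\frac18\min\Big\{\frac{LD^2}{m^2},\ \sigma D\sqrt{\Lambda_m(T)}\Big\},$$

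where the integrand is zero when $\ell=0$. The function $\Phi$ is convex and nonnegative, and it vanishes at the point $z_i=av_i$ of $\mathcal B$. Its gradient is Lipschitz with constant at most $4\Gamma m/a^2\le L$.

Choose $\zeta=a/(16mD)$. A quiet block of a point in $\mathcal B$ then has $|u_i|\le1/(16m)$. Given a query, let $k$ be its last block that is not quiet, or $0$ if there is none. The oracle treats the terms of $\nabla\Phi$ as follows.

- Terms with $i\le k$ are returned exactly.
- Terms with $i-\ell>k$ are zero.
- Terms with $k<i\le k+\ell$ are evaluated at one copy of $\tau$, which is also the delay.

This oracle is unbiased and satisfies the hypothesis of Lemma 2. The sampled part has norm at most $2\Gamma\ell^{r-1/2}/(\mathsf Aa)$. By (13), the noise has $L^q$ norm at most $8\Gamma/(D\sqrt{\Lambda_m(T)})\le\sigma$.

Suppose the output blocks $i>m$ are quiet. For each $1\le\ell\le m$,

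$$\sum_{i=1}^{2m}(u_{i-\ell}-u_i)=\ell-\sum_{i>2m-\ell}u_i\ge\frac{15}{16}\,\ell .$$

So the $2m$ arguments of $\Psi$ have mean at least $3/8$. Since $\Psi(3/8)=1/32$, Jensen's inequality gives $\Phi\ge\Gamma/16$. This proves (16).

*Choice of $m$.* Let $m$ be the least integer with $\sigma D\sqrt{\Lambda_m(T)}\ge LD^2/m^p$. It exists because $\Lambda_m(T)$ increases to a positive limit. Then (16) gives $\mathrm{err}\ge cLD^2/m^p$. If $m=1$, we are done. Otherwise, evaluating $R_p$ at $m-1$ gives

$$R_p(T)\le8LD^2/m^p+\min\{LD^2,\ \sigma D/\sqrt{nT}\}.$$

The scalar problem of B.3, with $\lambda=\min\{L,\ c\sigma/(D\sqrt{nT})\}$, belongs to both classes. It forces a constant multiple of the last term with probability at least $1/3$. $\square$

### D.2. PROOF OF THEOREM 3(ii)

Suppose each estimate of $h$ has conditional bias at most $b$ and conditional mean-squared error at most $v$. We claim that $\mathcal O(K)$ estimates suffice for

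$$\mathbb E\,\mathrm{err}\le C\big(LD^2/K^p+D\sqrt{v/K}+Db\big). \tag{17}$$

For $p=1$, this is the bound of Juditsky et al. (2011, Theorem 1 and Corollary 1) for stochastic mirror-prox with a biased oracle, specialized to a Lipschitz monotone operator on a Euclidean ball.

For $p=2$, use the accelerated method of Lan (2012). Put $A_k=k(k+1)/2$, $w_0=\bar x_0=0$ and $\eta\le1/(4L)$. Iterate

$$x_k=\frac{A_{k-1}\bar x_{k-1}+kw_{k-1}}{A_k},\qquad w_k=\Pi_{\mathcal B}(w_{k-1}+\eta k\hat H_k),\qquad\bar x_k=\frac{A_{k-1}\bar x_{k-1}+kw_k}{A_k},$$

where $\hat H_k=h(x_k)+\epsilon_k$. Smoothness and convexity give

$$A_k\,\mathrm{err}(\bar x_k)-A_{k-1}\,\mathrm{err}(\bar x_{k-1})\le k\langle\epsilon_k-\hat H_k,w_k-x^*\rangle+L\|w_k-w_{k-1}\|^2 .$$

By the projection inequality and Young's inequality, the right side is at most

$$\frac{\|w_{k-1}-x^*\|^2-\|w_k-x^*\|^2}{2\eta}+\eta k^2\|\epsilon_k\|^2+k\langle\epsilon_k,w_{k-1}-x^*\rangle .$$

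Summing gives $A_K\,\mathbb E\,\mathrm{err}(\bar x_K)\le D^2/(2\eta)+\eta K^3v+2A_KDb$. Optimizing over $\eta\le1/(4L)$ proves (17).

Now fix $m$, take $K=\min\{m,\lfloor T/\tau_0\rfloor\}$, and use the estimates $\mathrm{RD}(\cdot\,;T,K)$. By Lemma 1, the expected total time is $\mathcal O(T)$, and $v/K+b^2\le C\sigma^2\mathcal E_m(T)$. Apply Markov's inequality to the time and to (17), each with failure probability $1/8$, and optimize over $m$. Finally, the output $0$ always has error at most $2LD^2$, which covers the other branch of $R_p(T)$. $\square$
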